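# HOW MUCH PRIVACY CAN STOCHASTIC WEIGHT AVERAGING SAVE IN CONVEX LEARNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the privacy of differentially private stochastic weight averaging (DP-SWA). The method publishes one averaged model but is charged the privacy budget of its entire trajectory. We ask how large this overcharge can be on the *most favorable* convex objective. For long full-batch runs with a small learning rate, the answer is a factor of two. For every smooth, convex, coercive objective, in every dimension, some record incurs asymptotically at least half of its full-trajectory privacy loss through the average of the iterates. The constant is sharp, and is approached by logistic regression with imbalanced labels. If only every $c$-th iterate is averaged, the saving is $1+c/w$ up to universal constants, where $w$ measures the width of the solution. The proofs connect these questions to the recent thin-shell and Kannan–Lovász–Simonovits theorems.

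## 1 INTRODUCTION

The standard analysis of differentially private stochastic gradient descent (DP-SGD; Abadi et al., 2016) assumes that every iterate is published. Indri et al. (2023) average every $c$-th iterate, observe wider and more stable solutions, and use post-processing to conclude that the resulting method, DP-SWA, costs no more privacy than DP-SGD. It might cost much less. For convex problems, publishing only the *last* iterate can reduce the privacy loss by an unbounded factor (Feldman et al., 2018; Altschuler & Talwar, 2022; Bok et al., 2024), and Altschuler & Talwar ask whether the average has similar guarantees. Feldman et al. (2020) give a convex example in which it does not. Composition is also known to be tight for the last iterate on linear losses with full batches (Steinke et al., 2024) and on a specially built non-convex loss (Annamalai, 2024). These lower bounds each concern one unfavorable loss. They leave open that an analysis tailored to the actual training objective could recover most of the budget.

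We therefore ask for a lower bound that holds for *every* convex objective. We first identify the exact limiting privacy curve of DP-SWA. For $c=1$ and small learning rates, we then show that averaging saves at most a factor of two, whatever the dimension, conditioning and noise level, and that two is optimal. For general $c$, we determine the saving of each objective up to universal constants. Finally, we show that an individual record can benefit far more than the most exposed one, by a factor of the order of the condition number. To our knowledge, no earlier lower bound for the averaged iterate holds objective by objective over this class.

## 2 PRELIMINARIES

This section fixes the privacy notion and the algorithm, and defines the saving.

**Differential privacy** A pair of output distributions is $\rho$-Gaussian DP if telling them apart is at least as hard as telling $\mathcal N(0,1)$ from $\mathcal N(\rho,1)$ (Dong et al., 2022). The parameter $\rho$ determines an $(\epsilon,\delta)$ curve. We call $\rho^2$ the *privacy loss*, since it adds under composition.

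**DP-SWA** Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$, satisfies $\nabla^2f\preceq\beta I$, and tends to infinity at infinity. The learning rate satisfies $0<\alpha\le1/\beta$. From any fixed $\theta_0$, DP-SWA with cycle length $c$ runs $T=cK$ steps and outputs $\bar\theta_T$:

$$\theta_t=\theta_{t-1}-\alpha\big(\nabla f(\theta_{t-1})+b_t\big),\qquad b_t\sim\mathcal N(0,\sigma^2I),\qquad \bar\theta_T=\frac1K\sum_{k=1}^K\theta_{ck}.$$

We use full batches and no warm-up. As in the analysis of Indri et al. (2023), clipping is inactive on the dataset that defines $f$.

Adding a *record* changes $\nabla f$ to $\nabla f+\Delta g$. Here $\Delta$ is the sensitivity and $g$ is a Lipschitz vector field with $|g|\le1$, such as the rescaled clipped gradient of a smooth loss. The record is *linear* if $g$ is constant. Composition charges $\rho=\Delta\sqrt T/\sigma$, which is exact for the trajectory when $g$ is a constant unit vector.

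**The saving** We fix $f,\alpha,\sigma,c,\rho$ and let $T\to\infty$ with $\Delta=\rho\sigma/\sqrt T$. For an average of $n$ losses, $\Delta\propto1/n$, so this is the usual scaling $T\propto n^2$.

**Proposition 1** *For every record $g$ there is $r(g)\in[0,1]$, independent of $\rho$ and $\theta_0$, such that the $(\epsilon,\delta)$ curve of $\bar\theta_T$ with and without the record converges to that of $\mathcal N(0,1)$ and $\mathcal N(\rho\sqrt{r(g)},1)$.*

Appendix A.3 gives the proof and a formula for $r(g)$, the fraction of the budget that the record really spends. We define the *saving* by the most exposed record:

$$\mathcal A=\frac1{\sup_g r(g)},\qquad \mathcal A_{\rm lin}=\frac1{\sup_{g\text{ linear}}r(g)},\qquad 1\le\mathcal A\le\mathcal A_{\rm lin}.$$

In this limit, an exact accountant that knows $f$ can allow $\mathcal A$ times as many steps as composition does. Below, $C$ denotes universal constants that may change between occurrences.

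## 3 PRIVACY FOR QUADRATIC AND CONVEX OBJECTIVE FUNCTIONS

We consider (i) quadratic, (ii) convex and (iii) strongly convex objectives. Case (i) is an elementary benchmark, and (ii) contains the main results.

**Quadratic objective functions** Let the Hessian have eigenvalues $\mu_i$, and put $q_i=1-\alpha\mu_i$. A direct computation (Appendix A.3) gives

$$\mathcal A=\mathcal A_{\rm lin}=\min_i\ c\,\frac{(1-q_i)(1+q_i^c)}{(1+q_i)(1-q_i^c)}.\tag{1}$$

This agrees with composing the last-iterate bound of Bok et al. (2024) over the $K$ cycles. For $c=1$ nothing is saved.

**Convex objective functions** When the curvature varies, the average can discard information about a record. It cannot discard much more than half for all records at once.

**Theorem 1** *There is a universal $C$ with the following property. Let $c=1$, $\eta\in(0,1]$ and $\alpha\beta\le\eta^3/(Cd^{12})$. Then for every objective $f$ and every $\sigma>0$,*

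$$\mathcal A\le\mathcal A_{\rm lin}\le2+\eta.$$

*Moreover, some linear record has limiting privacy loss at least $\rho^2/(2+\eta)$ even if only one suitable coordinate of $\bar\theta_T$ is published.*

The proof is in Appendix B.2, and Proposition 2 shows that 2 is optimal. The learning-rate condition involves no strong convexity, third derivative or noise level. It therefore covers objectives that are far from quadratic on the region the iterates visit. We have not optimized the exponent 12.

In statistical physics, the bound $r\le1$ is a fluctuation–response inequality (Dechant & Sasa, 2020), and Theorem 1 is a reverse inequality for convex potentials. Its geometric input is not ours. It is the sharp thin-shell estimate of Chen & Klartag (2026), in the anisotropic form of Letwin (2026) and Bizeul (2026). We supply the connection to privacy and a comparison with the discrete algorithm that is uniform over convex objectives.

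Longer cycles can save more. Let $\operatorname{Cov}_\infty$ be the stationary covariance of the iterates without the record, and define the *width*

$$w=\frac{\|\operatorname{Cov}_\infty\|_{\rm op}}{\alpha^2\sigma^2}.$$

This is the variance in the widest direction, in units of the noise added in one step. Let $\Psi(y)=y\coth y$, and let $\Lambda\le161$ be the universal constant in the Kannan–Lovász–Simonovits (KLS) theorem, stated in Appendix A.1.

**Theorem 2** *Fix $f$ and the temperature $\tau=\alpha\sigma^2/2$, and let $\alpha\to0$. Put $y=c/(4w)$. Up to factors $1+o(1)$ that are uniform in $c$,*

$$\Psi(y)\le\mathcal A_{\rm lin}\le\Psi(y)+\Lambda-1,\qquad \Psi(y/\Lambda)\le\mathcal A\le\mathcal A_{\rm lin}.$$

*In particular, $\mathcal A$ is within universal constant factors of $1+c/w$.*

The proof is in Appendix B.3. The value $\Psi(y)$ is the small-step limit of (1). Thus, against linear records, a quadratic is the least private convex objective of its width, and no other improves on its saving by more than an additive constant. At a given cycle length, wider solutions leave less room for amplification. The bounds of Altschuler & Talwar (2022) and Bok et al. (2024) use the diameter or the strong convexity constant and are tight in the worst case. Theorem 2 is two-sided for each objective.

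**Strongly convex objective functions** Strong convexity gives a bound for every direction and every learning rate.

**Theorem 3** *Let $\nabla^2f\succeq\mu I$ with $\mu>0$, and let $\kappa=\beta/\mu$ and $c=1$. For every $\alpha\le1/\beta$ and every unit vector $v$,*

$$r(v)\ge\frac{4\kappa}{(\kappa+1)^2}.$$

The proof is in Appendix B.4. The constant is the one in the classical Kantorovich inequality.

## 4 CASE STUDIES

We examine two families analytically, to show that (i) the constant in Theorem 1 and (ii) the order in Theorem 3 are optimal. In both, $c=1$, and $\alpha\to0$ at fixed temperature. The proofs are in Appendix C.

**Logistic regression** Fitting an intercept to binary labels, a fraction $p$ of which are negative, gives $f_p(\theta)=\log(1+e^{-\theta})+p\theta$.

**Proposition 2** *For $f_p$ and any $\tau>0$, we have $\lim_{p\to0}\lim_{\alpha\to0}\mathcal A=2$.*

The best case for averaging is therefore a valley with one steep wall and one gentle slope. There it halves the privacy loss of the most exposed record, linear or not.

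**Ill-conditioned objective functions** For $k\ge1$ and $0<t\le1/2$, let

$$f_k(\theta_1,\theta_2)=\tfrac12(\theta_1^2+k^2\theta_2^2)+t\cos\theta_1\sin(k\theta_2).$$

Its Hessian lies between $\frac12I$ and $\frac32k^2I$, so we may take $\kappa=3k^2$.

**Proposition 3** *There is a fixed $t$ such that, at $\tau=1$, we have $\lim_{\alpha\to0}r\big((0,1)\big)\le C/\kappa$ for all $k\ge1$.*

The valley is slightly curved, so slow fluctuations along it mask a record that pushes across it. Consequently, Theorem 1 cannot hold direction by direction.

## 5 CONCLUSION

We asked how much budget post-processing wastes for DP-SWA. For long runs with small learning rates, we found that (i) **averaging all iterates saves at most a factor of two on every convex objective**, (ii) longer cycles save a factor of order $1+c/w$, and (iii) individual linear records can gain a factor of order $\kappa$, but no more. We do not know whether a universal constant holds in Theorem 1 for all $\alpha\le1/\beta$. Mini-batches and short runs also remain open.

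## A ADDITIONAL PRELIMINARIES AND PROOF OF PROPOSITION 1

### A.1 Normalization and cited results

Assume $\min f=f(0)=0$, and set

$$a=\alpha\beta,\qquad X_t=\sqrt{\beta/\tau}\,\theta_t,\qquad U(x)=f\big(\sqrt{\tau/\beta}\,x\big)/\tau.$$

Then $0\preceq\nabla^2U\preceq I$, and $F=\mathrm{id}-a\nabla U$ is 1-Lipschitz. After rescaling the argument of $g$ and changing its sign, the run with the record is

$$X_t=F(X_{t-1})+\sqrt{2a}\,\big(Z_t+\rho T^{-1/2}g(X_{t-1})\big),\qquad Z_t\sim\mathcal N(0,I).$$

Let $P$ be the transition operator without the record, and let $\ell_u(x)=\langle u,x\rangle$. Let $\pi\propto e^{-U}$ have covariance $\Sigma$, with $s=\|\Sigma\|_{\rm op}$. Let $L$ be the generator of the diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t$, which is self-adjoint on $L^2(\pi)$. Let $\lambda_1$ be its spectral gap and $m_u$ the spectral measure of $-L$ at $\ell_u-\pi(\ell_u)$. Then

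$$\int dm_u=u^\top\Sigma u,\qquad \int\lambda\,dm_u=|u|^2.\tag{2}$$

Define positive definite matrices $M$ and $G_h$, for $h>0$, by

$$u^\top Mu=\int\frac{dm_u}{\lambda}=\sup_\psi\frac{\operatorname{Cov}_\pi(\ell_u,\psi)^2}{\pi(|\nabla\psi|^2)},\qquad u^\top G_hu=\int\frac h2\coth\frac{\lambda h}2\,dm_u.\tag{3}$$

The supremum may be taken over $C_c^\infty$ or over $H^1(\pi)$. Up to normalization, these are the standard asymptotic variances of continuous and thinned time averages (Kipnis & Varadhan, 1986; Geyer, 1992).

We use three cited results.

**(F1) Amplification by iteration** (Feldman et al., 2018). The Rényi divergence of order $q\ge1$ between $P^n(x,\cdot)$ and $P^n(y,\cdot)$ is at most $q|x-y|^2/(4an)$.

**(F2) KLS theorem** (Bizeul et al., 2026; Song & Zhang, 2026; Balasubramanian & Kasiviswanathan, 2026). Every log-concave measure satisfies $1/\lambda_1\le\Lambda s$ for a universal $\Lambda$. Milman (2026, Theorem 1) gives $\Lambda\le161$.

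**(F3) Thin-shell estimate** (Letwin, 2026, Theorem 2.5, for the Stein kernel of Fathi, 2019). Consider an isotropic log-concave measure with bounded support and a potential that is smooth on a neighborhood of that support. It has a symmetric matrix field $H$ such that $\mathbb E[x\psi]=\mathbb E[H\nabla\psi]$ for all $\psi\in C_c^\infty$, and $\mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}B^2$ for all symmetric $B$.

The image of such a measure under $\Sigma^{1/2}$ has kernel $\Sigma^{1/2}H\Sigma^{1/2}$. Taking $B=\Sigma$ and applying Cauchy–Schwarz, this image satisfies

$$\sum_i\mathbb E[x_i\psi_i]\le(2\operatorname{tr}\Sigma^2)^{1/2}\Big(\sum_i\mathbb E|\nabla\psi_i|^2\Big)^{1/2}\qquad(\psi_i\in C_c^\infty).$$

These regular measures are weakly dense among isotropic log-concave measures (Chen & Klartag, 2026, Section 3). The inequality therefore holds for the centered version of $\pi$. Optimizing over the $\psi_i$ gives

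$$\operatorname{tr}M\le2\operatorname{tr}\Sigma^2.\tag{4}$$

### A.2 Mixing without strong convexity

Put

$$R=\max\{|x|:U(x)\le2d\},\qquad N(x)=\sqrt{R^2+|x|^2},\qquad V=e^{N/(4R)}.$$

Note that $1+|x|^2/R^2\le CV(x)$. Write $\varepsilon_n=\exp(-na/(CR^2))$, with $C$ sufficiently large.

**Lemma 1**

*(a) We have $2\sqrt d\le R\le20d\sqrt s$ and $\pi(V^2)\le C$. In particular, $s\le CR^2$.*

*(b) The chain has a stationary law $\nu$ with $\nu(V^2)\le C$, and $P^nV^2\le V^2+C$. If $|\psi|\le V$, then $|P^n\psi-\nu(\psi)|\le C\varepsilon_nV$.*

*(c) If $|u|=1$, then $|P^n\ell_u(x)|\le|x|+CR$ and $|\nabla P^n\ell_u|\le\min\{1,C\varepsilon_nV\}$.*

*Proof.* (a) The lower bound on $R$ follows from $U\le|x|^2/2$. For the upper bound, choose $z$ with $|z|=R$ and $U(z)\le2d$. Consider the slab orthogonal to $z$, centered at the mean of $\pi$, with half-width $2\sqrt s$. It has mass at least $3/4$ by Chebyshev's inequality.

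Shrink this slab by the factor $1-1/(2d)$, once toward $0$ and once toward $z$. Each map multiplies volume by at least $1/2$ and, by convexity, raises $U$ by at most 1. Each image thus has mass at least $3/(8e)>1/9$, so it meets the centered slab of half-width $3\sqrt s$. The two images have width at most $4\sqrt s$ and differ by the translation $z/(2d)$. Hence $R/(2d)\le10\sqrt s$.

Convexity also gives

$$U(x)\ge2d|x|/R\qquad(|x|\ge R),\tag{5}$$

so $V^2\le e^{1+U/(4d)}$. For $0<t<1$, the inequality $U(tx)\le tU(x)$ gives $\int e^{-tU}\le t^{-d}\int e^{-U}$. Taking $t=1-1/(4d)$ shows $\pi(V^2)\le4e/3$.

(b) Smoothness and convexity give $\langle x,\nabla U\rangle\ge U+|\nabla U|^2/2$, so $|F(x)|^2\le|x|^2-2aU(x)$. By Jensen's inequality, $PN\le N+a(d-U)/N$. Since $N$ is 1-Lipschitz, Gaussian concentration yields

$$PV^2\le V^2\exp\Big(\frac{a(d-U)}{2RN}+\frac a{4R^2}\Big).$$

Put $\omega=ad/R^2\le1/4$. For $|x|\ge R$, (5) bounds the exponent by $-\omega/(2\sqrt2)+\omega/4\le-\omega/10$. For $|x|\le R$, the exponent is at most $3\omega/4$ and $V\le C$. Therefore $PV^2\le e^{-\omega/10}V^2+C\omega$. Iterating and using Jensen's inequality,

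$$P^nV^2\le e^{-n\omega/10}V^2+C_0^2,\qquad P^nV\le e^{-n\omega/20}V+C_0$$

for a universal $C_0$.

We now follow Hairer & Mattingly (2011). Let $S=(V(x)+V(y))/(8C_0)$ and $n_0=\lceil C_1R^2/a\rceil$, with $C_1$ large. After $n_0$ steps from $x$ and $y$, the expected value of $S$ is at most $S/2+1/4$. If $S\le1$, then $|x-y|\le CR$, so (F1) and Pinsker's inequality bound the total variation distance between the two laws by $1/2$.

Under a maximal coupling, the metric $\mathbf 1_{x\ne y}(1+S)$ thus has expected value at most $3/4+S/2$ if $S\le1$, and at most $5/4+S/2$ if $S\ge1$. In both cases it contracts by the factor $7/8$. The contraction principle gives $\nu$ and the stated decay. The bound on $\nu(V^2)$ follows from the drift bound by truncation.

(c) The function $P^n\ell_u$ is $C^1$ and 1-Lipschitz, with $\nu$-mean $\nu(\ell_u)$. Since $\nu(|x|)\le CR$, this proves the first bound, and also the second for $n<n_0$. Cauchy–Schwarz and (F1) with $q=2$ give, as $y\to x$,

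$$|\nabla P^{n_0}\psi|^2\le P^{n_0}(\psi^2)/(2an_0).$$

For $n\ge n_0$, apply this to $\psi=P^{n-n_0}\ell_u-\nu(\ell_u)$, which satisfies $|\psi|\le CR\varepsilon_nV$ by (b). ∎

### A.3 Proof of Proposition 1

For the stationary chain without the record, put

$$\gamma_u(n)=\operatorname{Cov}\big(\ell_u(X_0),\ell_u(X_{|n|})\big),\qquad \varphi_u=a\sum_{n\ge0}\big(P^n\ell_u-\nu(\ell_u)\big).$$

Define a symmetric matrix $\Gamma_c$, a vector $B_g$ and a matrix $\chi$ by

$$u^\top\Gamma_cu=\frac{ac}2\sum_{k\in\mathbb Z}\gamma_u(ck),\qquad \langle u,B_g\rangle=\mathbb E\langle g(X_0),\nabla\varphi_u(X_1)\rangle,\qquad \chi^\top u=\nu(\nabla\varphi_u).$$

All series converge by Lemma 1. For a linear record $v$, we have $B_v=\chi v$. We will show that

$$r(g)=B_g^\top\Gamma_c^{-1}B_g=\max_{u\ne0}\frac{\langle u,B_g\rangle^2}{u^\top\Gamma_cu},\qquad\text{and hence}\qquad \frac1{\mathcal A_{\rm lin}}=\max_{u\ne0}\frac{|\chi^\top u|^2}{u^\top\Gamma_cu}.\tag{6}$$

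*Weak limits.* Let $\bar x$ be the mean of $\nu$, and set

$$\hat X=\sqrt{\frac{ac}{2K}}\sum_{k=1}^K(X_{ck}-\bar x),\qquad S_T=\frac1{\sqrt T}\sum_{t=1}^T\langle g(X_{t-1}),Z_t\rangle.$$

The statistic $\hat X$ is an invertible affine function of $\bar\theta_T$. Under the run without the record, the log-likelihood ratio of the two trajectories is

$$\rho S_T-\frac{\rho^2}{2T}\sum_{t=1}^T|g(X_{t-1})|^2.$$

Let $\xi=\sum_{k\ge0}(P^{ck}\ell_u-\nu(\ell_u))$ and $J_k=\xi(X_{ck})-P^c\xi(X_{c(k-1)})$. Then $\sum_k\langle u,X_{ck}-\bar x\rangle$ equals $\sum_kJ_k$ plus boundary terms that are bounded in $L^2$.

From a stationary start, the $J_k$ and the sums of $\langle g(X_{t-1}),Z_t\rangle$ over cycles are stationary, ergodic, square-integrable martingale differences. So $(\hat X,S_T)$ has a centered Gaussian limit, with marginal covariances $\Gamma_c$ and $\nu(|g|^2)$. The same holds from a fixed start, because finitely many initial steps are negligible and $X_n$ converges to $\nu$ in total variation.

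By Gaussian integration by parts, the limiting covariance of $\langle u,\hat X\rangle$ and $S_T$ is

$$\sqrt{\frac a2}\sum_{t=1}^c\mathbb E\big[\xi(X_c)\langle g(X_{t-1}),Z_t\rangle\big]=a\sum_{t=1}^c\sum_{k\ge0}\mathbb E\big\langle g(X_0),\nabla P^{ck+c-t}\ell_u(X_1)\big\rangle=\langle u,B_g\rangle.$$

Cauchy–Schwarz then gives

$$\langle u,B_g\rangle^2\le u^\top\Gamma_cu\qquad\text{for every }c.\tag{7}$$

By the ergodic theorem and Le Cam's third lemma, $\hat X$ converges weakly to $\mathcal N(\rho B_g,\Gamma_c)$ under the run with the record.

*Total variation limits.* In either run, translate $X_1,\dots,X_T$ by $z/\sqrt T$. This translates $\hat X$ by $\sqrt{a/2}\,z$. Since $F$ and $g$ are Lipschitz, it changes the mean of each Gaussian transition by $O(|z|/\sqrt T)$. The Kullback–Leibler divergence between the original and translated trajectories is therefore $O(|z|^2)$, uniformly in $T$. By Pinsker's inequality, the law of $\hat X$ moves by $O(|z|)$ in total variation, and its weak limit inherits this bound.

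Convolution with $\mathcal N(0,t^2I)$ thus changes all these laws by $O(t)$. For fixed $t$, the convolved laws converge in total variation by Scheffé's lemma. Letting $t\to0$ shows that both laws of $\hat X$ converge in total variation, and that $\Gamma_c$ is nonsingular. Hence the privacy curves converge, (6) holds, and (7) gives $r\le1$. ∎

*The quadratic case.* Work in an eigenbasis of the Hessian. Then $(B_g)_i=a\,\nu(g_i)/(1-q_i)$, and $\Gamma_c$ is diagonal with entries $a^2c(1+q_i^c)/\big((1-q_i^2)(1-q_i^c)\big)$. Substituting in (6) gives (1).

## B PROOFS OF THEOREMS 1–3

### B.1 Comparison with the diffusion

**Lemma 2** *Let $\zeta=\sqrt{ad}\,\log^{3/2}(e/a)$. In operator norm, for every $c$,*

$$\|\operatorname{Cov}(\nu)-\Sigma\|+\|\chi-\Sigma\|\le CR^2\zeta,\qquad \|\Gamma_c-G_{ac}\|\le CR^2(R^2+ac)\zeta.$$

*Proof. Coupling.* We first prove a coupling bound with no condition number, in the spirit of Durmus et al. (2019). Start from $X_0=Y_0\sim\pi$. For $na\le t\le(n+1)a$, interpolate the chain by $d\tilde X_t=-\nabla U(X_n)\,dt+\sqrt2\,dW_t$, using the Brownian motion that drives $Y$. Co-coercivity gives $\langle\nabla U(z)-\nabla U(y),x-y\rangle\ge-|x-z|^2/4$, so

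$$\frac d{dt}|\tilde X_t-Y_t|^2\le\tfrac12|\tilde X_t-X_n|^2.$$

Also $\mathbb E|\tilde X_t-X_n|^2\le a^2\mathbb E|\nabla U(X_n)|^2+2ad$. Smoothness gives

$$\mathbb EU(X_{n+1})\le\mathbb EU(X_n)-\tfrac a2\mathbb E|\nabla U(X_n)|^2+ad,$$

and $\pi(U)\le\pi(\langle x,\nabla U\rangle)=d$. Hence $a\sum_{k<n}\mathbb E|\nabla U(X_k)|^2\le2d(1+na)$, and

$$\mathbb E|X_n-Y_{na}|^2\le2ad(1+na).$$

By (F2) and Lemma 1(a), we may assume $e^{-\lambda_1na}\le\varepsilon_n$. Choose $n_*=\lceil CR^2\log(e/a)/a\rceil$ so that $\varepsilon_{n_*}\le a$, and put $t_*=an_*$. For $n\le2n_*$, both $X_n$ and $Y_{na}$ have $L^2$ norm at most $CR$, and their $L^2$ distance is at most

$$D:=CR\sqrt{ad\log(e/a)}.$$

*Covariances.* Let $|u|=1$ and $0\le j\le n_*$. By the coupling, $\operatorname{Cov}(\ell_u(X_{n_*}),\ell_u(X_{n_*+j}))$ is within $CRD$ of its diffusion counterpart $\int e^{-\lambda aj}dm_u$. It is also within $CR^2a$ of $\gamma_u(j)$. This follows from Lemma 1(b) applied to $\ell_u$, $P^j\ell_u$ and their product, which is bounded by $CR^2V$ by Lemma 1(c). Thus

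$$\Big|\gamma_u(j)-\int e^{-\lambda aj}dm_u\Big|\le CRD\qquad(0\le j\le n_*).$$

The case $j=0$ bounds $\operatorname{Cov}(\nu)-\Sigma$. For $j>n_*$, each of the two terms is at most $CR^2\varepsilon_j$ in absolute value.

Put $h=ac$ and sum over $j=c|k|$, $k\in\mathbb Z$, with weight $h/2$. Since $\sum_ke^{-\lambda h|k|}=\coth(\lambda h/2)$,

$$|u^\top(\Gamma_c-G_h)u|\le C(t_*+h)RD+CR^2(R^2+h)a\le CR^2(R^2+h)\zeta.$$

*Response.* For unit vectors $u,v$, let $\Theta=\langle v,W_{2t_*}-W_{t_*}\rangle/\sqrt2$. Gaussian integration by parts gives

$$\mathbb E[\ell_u(X_{2n_*})\Theta]=a\sum_{j=0}^{n_*-1}\mathbb E\langle v,\nabla P^j\ell_u(X_{2n_*-j})\rangle=u^\top\chi v+O(at_*+aR^2).$$

Here Lemma 1(b) replaces each expectation by its stationary value, with error $Ca$, and Lemma 1(c) bounds the terms of $\chi$ with $j\ge n_*$. For the diffusion, the Clark–Ocone formula gives

$$\mathbb E[\ell_u(Y_{2t_*})\Theta]=\int_0^{t_*}\pi\big(\langle v,\nabla e^{tL}\ell_u\rangle\big)dt=\operatorname{Cov}_\pi(\ell_v,\ell_u-e^{t_*L}\ell_u)=u^\top\Sigma v+O(aR^2).$$

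The two left-hand sides differ by at most $D\sqrt{t_*}\le CR^2\zeta$. All implied constants are universal, so the bound on $\chi-\Sigma$ follows. ∎

### B.2 Proof of Theorem 1

Since $\coth y\le1+1/y$, we have $G_a\preceq M+a\Sigma/2$. Lemma 1(a) gives $R^4\le Cd^4\|\Sigma\|_F^2$ and $as\le CR^4\zeta$. Combining (4) with Lemma 2 yields

$$\operatorname{tr}\Gamma_1\le(2+Cd^5\zeta)\|\Sigma\|_F^2,\qquad \|\chi\|_F\ge(1-Cd^5\zeta)\|\Sigma\|_F.$$

Moreover, $\zeta\le C\sqrt d\,a^{11/24}$, so $d^5\zeta\le C(d^{12}a)^{11/24}$. If the constant in the theorem is large enough, it follows that $\operatorname{tr}\Gamma_1\le(2+\eta)\|\chi\|_F^2$. Some coordinate vector $e_i$ therefore satisfies

$$0<e_i^\top\Gamma_1e_i\le(2+\eta)|\chi^\top e_i|^2.$$

Take the linear record $v=\chi^\top e_i/|\chi^\top e_i|$. The $i$-th coordinate of $\hat X$ has limiting variance $e_i^\top\Gamma_1e_i$, and the record shifts its limiting mean by $\rho|\chi^\top e_i|$. The privacy loss of this coordinate is thus at least $\rho^2/(2+\eta)$. ∎

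### B.3 Proof of Theorem 2

Now $U$ is fixed and $a\to0$. Put $h=ac$ and $y_0=h/(2s)$. From (3), $G_h\succeq M$ and $G_h\succeq h\Sigma/2$. Lemma 2 therefore gives $\Gamma_c=(1+o(1))G_h$ as quadratic forms, uniformly in $c$. It also gives $\chi\to\Sigma$ and $\Gamma_1\to M$.

Since $w=\|\operatorname{Cov}(\nu)\|/(2a)$, we have $y=(1+o(1))y_0$. The function $\Psi$ is increasing and $\Psi(y)/y$ is decreasing, so we may replace $y$ by $y_0$ throughout. By (6),

$$\mathcal A_{\rm lin}=(1+o(1))\min_{u\ne0}\frac{u^\top G_hu}{|\Sigma u|^2}.$$

*Lower bound for linear records.* For a unit vector $v$, spectral Cauchy–Schwarz gives

$$(u^\top\Sigma v)^2\le u^\top G_hu\int\frac2h\tanh\frac{\lambda h}2\,dm_v.$$

By concavity of $\tanh$ and (2), the integral is at most $1/\Psi\big(h/(2v^\top\Sigma v)\big)\le1/\Psi(y_0)$. Maximizing over $v$ gives $u^\top G_hu\ge\Psi(y_0)|\Sigma u|^2$.

*Upper bound.* Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $s$. The Langevin function $\coth y-1/y$ is concave on $(0,\infty)$. Jensen's inequality and (2) give

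$$u^\top G_hu\le u^\top Mu+\frac{hs}2\Big(\coth y_0-\frac1{y_0}\Big)=u^\top Mu+s^2\big(\Psi(y_0)-1\big).$$

By (F2), $u^\top Mu\le s/\lambda_1\le\Lambda s^2$. Dividing by $|\Sigma u|^2=s^2$ gives the bound.

*Lower bound for all records.* The vector $B_g$ does not depend on $c$. Applying (7) with cycle length 1 gives, uniformly in $g$,

$$r(g)\le\max_u\frac{u^\top\Gamma_1u}{u^\top\Gamma_cu}=(1+o(1))\max_u\frac{u^\top Mu}{u^\top G_hu}.$$

The integrand defining $G_h$ is $\Psi(\lambda h/2)/\lambda$. Hence $G_h\succeq\Psi(\lambda_1h/2)M\succeq\Psi(y_0/\Lambda)M$, by (F2). ∎

### B.4 Proof of Theorem 3

Let $\Phi=\nabla\varphi_u$ and $\Phi^\circ=\Phi-\nu(\Phi)$, with norms taken in $L^2(\nu)$. Differentiating $\varphi_u=a(\ell_u-\nu(\ell_u))+P\varphi_u$ gives

$$\Phi=au+(I-a\nabla^2U)P\Phi.$$

Put $p=(1+1/\kappa)/2$ and $q=(1-1/\kappa)/2$. Then $I-a\nabla^2U(x)=(1-ap)I+aqE(x)$ with $\|E(x)\|_{\rm op}\le1$. The operator $P$ is a contraction on $L^2(\nu)$ and commutes with centering. Therefore

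$$\|\Phi^\circ\|\le(1-ap)\|\Phi^\circ\|+aq\|\Phi\|,$$

that is, $\|\Phi^\circ\|\le(q/p)\|\Phi\|$. It follows that

$$|\chi^\top u|^2=\|\Phi\|^2-\|\Phi^\circ\|^2\ge\frac{4\kappa}{(\kappa+1)^2}\|\Phi\|^2.$$

The martingale decomposition in Appendix A.3 and the Gaussian Poincaré inequality give

$$u^\top\Gamma_1u=\frac1{2a}\mathbb E\operatorname{Var}\big(\varphi_u(X_1)\mid X_0\big)\le\|\Phi\|^2.$$

Since $\Gamma_1$ is nonsingular, these two bounds show that $\chi$ is invertible. Choose $u$ with $\chi^\top u=v$. Then (6) gives $r(v)\ge1/(u^\top\Gamma_1u)\ge4\kappa/(\kappa+1)^2$. ∎

## C PROOFS FOR THE CASE STUDIES

For $c=1$ and fixed $f,\tau$, Lemma 2 gives $r(v)\to v^\top\Sigma M^{-1}\Sigma v$ as $\alpha\to0$. By (3), this expression is unchanged when $\pi$ is dilated.

### C.1 Logistic regression

In one dimension, $F$ is nondecreasing, so $\varphi_1'\ge0$ and $|B_g|\le\chi$ for every record. Hence $\mathcal A=\mathcal A_{\rm lin}\to M/\Sigma^2$, which is at most 2 by (4).

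In the variable $z=p\theta/\tau$, the density of $\pi$ is proportional to

$$(1+e^{-\tau z/p})^{-1/\tau}e^{-z}.$$

For $p\le1/2$ this is at most $e^{-|z|}$. As $p\to0$, it converges almost everywhere to $e^{-z}\mathbf 1_{z>0}$. So $\mathbb Ez^j\to j!$ for every $j$, and $\Sigma\to1$. Testing (3) with $\psi=z^2$ gives

$$M\ge\frac{\operatorname{Cov}(z,z^2)^2}{4\,\mathbb Ez^2}\longrightarrow\frac{(6-2)^2}{8}=2.\qquad∎$$

### C.2 Ill-conditioned objective functions

Under the density proportional to $e^{-f_k}$, the law of $(x,y)=(\theta_1,k\theta_2)$ does not depend on $k$. At $t=0$ it is standard Gaussian, $\operatorname{Cov}(y,x^2)=0$, and

$$\frac d{dt}\Big|_{t=0}\operatorname{Cov}(y,x^2)=-\mathbb E[(x^2-1)\cos x]\;\mathbb E[y\sin y]=\frac1e.$$

Fix a small $t>0$ for which this covariance is nonzero.

The symmetry $\theta_1\mapsto-\theta_1$ makes $\Sigma$ and $M$ diagonal. We have $\Sigma_{22}=\operatorname{Var}(y)/k^2$. Testing (3) with $\psi=\theta_1^2$ gives

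$$M_{22}\ge\frac{\operatorname{Cov}(y,x^2)^2}{4k^2\,\mathbb Ex^2}.$$

Therefore $r\big((0,1)\big)\to\Sigma_{22}^2/M_{22}\le C/k^2=3C/\kappa$. ∎
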